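\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pe}{\overline{P_e}}

\begin{document}
\title{Minimax Deterministic Detectors and the Gain from Randomization for Binary Input Additive Noise Channels with Mean-Variance Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian noise, a threshold rule is the best of all detectors for a binary signal. For noise that is the sum of a maximally distributed variable and a G-normal variable, Lang, Yan and Ma studied the best detector within the family of threshold rules, for equally likely symbols. In this paper, we remove both restrictions. We consider one channel output, a variance interval with $0<\underline{\sigma}<\overline{\sigma}$, and the maximum probability of error. For arbitrary priors, we prove that an explicit threshold rule or a constant decision is optimal among all deterministic Borel detectors. For equal priors, this gives an exact signal-to-noise ratio (SNR) wall, below which no deterministic detector beats guessing, and it corrects the earlier existence condition for an optimal threshold. Still for equal priors, we construct a randomized detector that beats every deterministic one whenever the lower SNR is positive. We also find the exact first-order advantage of the best randomized detectors over guessing as the lower SNR tends to zero.
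\end{abstract}

\section{Introduction}\label{sec1}

Deciding which of two symbols was sent through an additive noise channel is a basic problem of communication theory. When the noise is Gaussian, the Neyman--Pearson lemma shows that comparing the output with a threshold is optimal among all decision rules, and that randomization brings no gain. When the noise law is only known to lie in a class, optimality is usually proved by finding a least favorable pair of laws, as in the theory of Huber and Strassen \cite{HS}.

Nonlinear expectation theory \cite{Peng} describes an uncertain mean by the maximal distribution and an uncertain variance by the G-normal distribution. The upper probability of a half-line under the G-normal distribution is known explicitly \cite{PYY,PZ}, and has been used to calibrate one-sided threshold tests \cite{LYY}. Energy detectors in G-normal noise are analyzed in \cite{FL}, and an abstract Neyman--Pearson lemma for randomized tests under sublinear expectations is given in \cite{SJ}. General decision regions are harder to handle: a closed form is unavailable even for the union of two half-lines \cite{PZ}.

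The closest work to ours is that of Lang, Yan and Ma \cite{LYM}. They introduced the additive distributionally uncertain noise (ADUN) channel
\begin{equation}\label{channel}
Y=X+M+\delta,\qquad M\overset{d}{=}M_{[\underline{\mu},\overline{\mu}]},\quad \delta\overset{d}{=}N(0,[\underline{\sigma}^2,\overline{\sigma}^2]),
\end{equation}
with input $X\in\{x_A,x_B\}$, $x_A>x_B$. Their main result \cite[Theorem 4]{LYM} concerns equally likely inputs and compares threshold rules with each other. It states that an optimal threshold exists exactly when $\overline{\mu}-\underline{\mu}<x_A-x_B$, and that it is the midpoint $(x_A+x_B+\overline{\mu}+\underline{\mu})/2$. Whether a rule of another form can do better is not addressed there, and we know of no earlier answer.

In this paper, we answer that question for a single output of \eqref{channel} and the maximum error probability. We assume $0<\underline{\sigma}<\overline{\sigma}$ throughout, write $Q$ for the standard normal tail function, and set
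\begin{equation}\label{param}
r=\frac{\underline{\sigma}}{\overline{\sigma}},\qquad \theta=\frac{1}{1+r},\qquad d=\frac{x_A+\underline{\mu}-x_B-\overline{\mu}}{\overline{\sigma}},\qquad d_0=2Q^{-1}\Big(\frac{1+r}{4}\Big)>0 .
\end{equation}
For $d>0$, the lower SNR of \cite{LYM} is $\underline{\mathrm{SNR}}=d^2/8$. Our contributions are the following.

\begin{itemize}
\item For arbitrary priors, we determine an optimal rule among all deterministic Borel detectors. It is an explicit threshold rule or a constant decision (Theorem \ref{thm:main} and Corollary \ref{cor:priors}). We also prove Neyman--Pearson optimality, among deterministic detectors, for an explicit interval of thresholds.

\item For equal priors and $d>0$, the least maximum error probability of a deterministic detector is
\[
\min\{1/2,\ 2\theta Q(d/2)\}
\]
(Corollary \ref{cor:wall}). Hence the midpoint rule is optimal among all deterministic detectors if $d\ge d_0$. If $0<d<d_0$, it is worse than guessing and no finite threshold is optimal, so the existence claim of \cite[Theorem 4]{LYM} fails in this range.

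\item For equal priors and $d>0$, an explicit random threshold has maximum error probability at most $2\theta Q(\frac12\sqrt{d^2+d_0^2})$, which is strictly below the deterministic optimum. As $d\downarrow0$ with $r$ fixed, the best advantage of a randomized detector over guessing is asymptotic to $d/(4\sqrt{2\ln(1/d)})$ (Theorems \ref{thm:rand} and \ref{thm:low}).
\end{itemize}

A lower bound derived from a fixed pair of noise laws would also apply to randomized detectors. By the third item, no such bound can give the deterministic optimum. Our proof instead uses two sharp inequalities between the upper probabilities of a set and of its complement (Theorems \ref{thm:one} and \ref{thm:two}).

Section \ref{sec2} collects known facts, and Section \ref{sec3} specifies the detectors and the error criterion. Section \ref{sec4} treats deterministic detectors, and Section \ref{sec5} treats randomized ones. Section \ref{sec6} evaluates the formulas in an example, and Section \ref{sec7} concludes.

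\section{Preliminaries}\label{sec2}

\subsection{The G-normal distribution and the G-heat equation}

Let $\varphi$ be the standard normal density, $p_t$ the density of $\mathcal N(0,t)$, and $P_t\psi=p_t*\psi$. Let $W$ be a Brownian motion with filtration $(\mathcal F_t)$ under an ordinary expectation $E$. A \emph{control} is a progressively measurable process $\sigma$ with values in $[r,1]$. For a Borel function $\psi$ of at most linear growth, define
\begin{equation}\label{S}
S_s\psi(x)=\sup_{\sigma}E\Big[\psi\Big(x+\int_0^s\sigma_t\,dW_t\Big)\Big].
\end{equation}
We use the following known facts.

\begin{enumerate}
\item[(F1)] For Lipschitz $\psi$, $S_s\psi(x)$ equals the sublinear expectation $\mathbb E[\psi(x+\sqrt s\,\delta/\overline\sigma)]$. If $\psi$ is also convex, then $S_s\psi=P_s\psi$. If $\psi$ is bounded and Lipschitz, then $w(s,x)=S_s\psi(x)$ is the unique bounded viscosity solution with initial value $\psi$ of
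\begin{equation}\label{Gheat}
w_s=G(w_{xx}),\qquad G(q)=\tfrac12(q^+-r^2q^-).
\end{equation}
See \cite{DHP,Peng}.

\item[(F2)] Since $G$ is convex and $r>0$, this solution is classical for $s>0$. On each strip $[\eta,T]\times\mathbb R$ with $\eta>0$, the functions $w_s,w_x,w_{xx}$ are bounded and H\"older continuous, with bounds depending only on $r,\eta,T$ and $\sup|\psi|$. See \cite{Krylov,Wang} and \cite[Appendix C]{Peng}.
\end{enumerate}

Every classical solution of \eqref{Gheat} satisfies
\begin{equation}\label{super}
w_s-\tfrac12\sigma^2w_{xx}\ge0\qquad\text{for all }\sigma\in[r,1].
\end{equation}

\subsection{Upper probabilities of half-lines}

By \cite[Corollary 1]{PZ} (see also \cite{PYY} and \cite[Theorem 3]{LYM}), $S_1\one_{(0,\infty)}=S_1\one_{[0,\infty)}=F$, where
\begin{equation}\label{F}
F(\xi)=\begin{cases}2\theta Q(-\xi),&\xi\le0,\\ 1-2r\theta Q(\xi/r),&\xi\ge0.\end{cases}
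\end{equation}
Note that $F(0)=\theta$ and $1-\theta=r\theta$. The function $F$ is $C^2$, has positive derivative, and satisfies
\begin{equation}\label{Fode}
G\big(F''(\xi)/F'(\xi)\big)=-\xi/2 .
\end{equation}
Consequently $F((x-c)/\sqrt s)$ solves \eqref{Gheat} for every $c$. We put $F(-\infty)=0$ and $F(\infty)=1$.

\section{General detectors for the ADUN channel}\label{sec3}

As in \cite{LYM}, the noise in \eqref{channel} is independent of $X$, and $\delta$ is independent of $M$, under the sublinear expectation. We work with the normalized output
\[
\widetilde Y=(Y-x_B-\overline\mu)/\overline\sigma .
\]
With $\Delta=(\overline\mu-\underline\mu)/\overline\sigma$, its mean ranges over $[-\Delta,0]$ when $x_B$ is sent, and over $[d,d+\Delta]$ when $x_A$ is sent. The channel without mean uncertainty is the case $\Delta=0$. The prior probabilities are $\pi_A,\pi_B>0$. Upper expectations of Borel functions are understood through the representation \eqref{S}.

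\begin{definition}
A \emph{detector} is a Borel function $\psi:\mathbb R\to[0,1]$. The receiver chooses $x_A$ with probability $\psi(\widetilde Y)$, using private randomness drawn after the output. The detector is \emph{deterministic} if $\psi=\one_D$ for a Borel set $D$. Its maximum conditional error probabilities are
\[
e_B=\sup_{0\le m\le\Delta}S_1\psi(-m),\qquad e_A=\sup_{0\le m\le\Delta}S_1(1-\psi)(d+m),
\]
and its \emph{maximum error probability} is $\Pe(\psi)=\pi_Ae_A+\pi_Be_B$. The \emph{minimum error probability} $\underline{P_e}(\psi)$ is defined in the same way, with infima over $m$ and over the controls.
\end{definition}

For $c\in[-\infty,\infty]$, the threshold rule $\one_{(c,\infty)}$ has $e_B=F(-c)$ and $e_A=F(c-d)$. Its maximum error probability is therefore
\begin{equation}\label{R}
R(c)=\pi_BF(-c)+\pi_AF(c-d).
\end{equation}
For equal priors this is the quantity computed in \cite{LYM}. The values $c=\pm\infty$ give the two constant decisions.

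\begin{remark}
If $d\le0$, the law $\mathcal N(0,1)$ is possible for $\widetilde Y$ under both inputs. Then $e_A+e_B\ge1$ for every detector, and a constant decision is optimal. We assume $d>0$ from now on.
\end{remark}

In \cite{LYM}, an optimal threshold is required to minimize both $\Pe$ and $\underline{P_e}$. We use only $\Pe$, because the second criterion degenerates when all decision regions are allowed. The reason is that a uniformly nondegenerate diffusion can have a singular law at a fixed time, as Fabes and Kenig showed \cite{FK}. We give a direct argument for the present setting.

\begin{proposition}\label{prop:min}
The infimum of $\underline{P_e}(\one_D)$ over Borel sets $D$ is zero.
\end{proposition}

{\bf Proof}\ \ Fix an integer $N$ and a number $b>1$. Put $t_k=1-b^{-2k}$ and $t_k'=1-b^{1-2k}$, so that $t_{k-1}<t_k'<t_k$. Let $V_t=d+\int_0^t\sigma\,dW$, where $\sigma=r$ on $[t_k,t_{k+1})$ if $1\le k\le N$ and $\cos(b^kV_{t_k})>0$, and $\sigma=1$ otherwise. Set $C_k=\cos(b^kV_1)$.

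Given $\mathcal F_{t_k'}$, the phase $b^kV_{t_k}$ is Gaussian with variance at least $r^2(b-1)$. It therefore becomes uniform modulo $2\pi$ as $b\to\infty$. Given $\mathcal F_{t_k}$, the increment $b^k(V_{t_{k+1}}-V_{t_k})$ is centered Gaussian with variance $\sigma_{t_k}^2(1-b^{-2})$, and $b^k(V_1-V_{t_{k+1}})$ has second moment at most $b^{-2}$. Hence, uniformly,
\[
E[C_k\mid\mathcal F_{t_k'}]\longrightarrow\kappa:=(e^{-r^2/2}-e^{-1/2})/\pi>0 .
\]
For $j<k$, the variable $C_j$ is within $b^{-1/2}$ in $L^2$ of $\cos(b^jV_{t_k'})$. Thus $E[(C_j-\kappa)(C_k-\kappa)]\to0$, and
\[
\limsup_{b\to\infty}E\Big[\Big(\frac1N\sum_{k=1}^NC_k-\kappa\Big)^2\Big]\le\frac4N .
\]
The same computation with $W$ in place of $V$ gives this bound with $0$ in place of $\kappa$. Take $D=\{y:N^{-1}\sum_{k\le N}\cos(b^ky)>\kappa/2\}$. Chebyshev's inequality gives $\limsup_b\underline{P_e}(\one_D)\le16/(N\kappa^2)$, and $N$ is arbitrary. $\hfill\blacksquare$

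\section{Detection with deterministic rules}\label{sec4}

\subsection{Upper probabilities of a decision region and its complement}\label{sec4.1}

We begin with a gradient bound. For the linear heat equation it is due to Bakry and Ledoux \cite{BL}. The proof uses the two-point maximum principle, as in \cite{AC}.

\begin{lemma}\label{lem:grad}
Let $\psi:\mathbb R\to[0,1]$ be Lipschitz and $w(s,x)=S_s\psi(x)$. For $s>0$ and $x,z,\xi\in\mathbb R$,
\begin{equation}\label{grad}
w(s,z)\ge F(\xi)\quad\Longrightarrow\quad w(s,x)\ge F\big(\xi-|x-z|/\sqrt s\big).
\end{equation}
\end{lemma}

{\bf Proof}\ \ Property \eqref{grad} is preserved by pointwise limits. The stochastic integrals in \eqref{S} have second moment at most $s$, so locally uniform convergence of $[0,1]$-valued initial data implies pointwise convergence of $w$. We may therefore assume that $\psi$ takes values in a compact subinterval of $(0,1)$ and equals $1/2$ outside a bounded set.

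Fix $T>0$. The function $v=F^{-1}(w)$ is bounded. Uniformly in $s\le T$, it is Lipschitz in $x$ and tends to $F^{-1}(1/2)$ as $|x|\to\infty$. It solves
\[
v_s=G\big(v_{xx}+v_x^2F''(v)/F'(v)\big).
\]
Suppose that $\Xi=v(s,z)-v(s,x)-|x-z|/\sqrt s$ has a positive supremum on $(0,T]\times\mathbb R^2$. By the properties just listed, the supremum is attained at a point with $s>0$ and $x\ne z$. At that point,
\[
\Xi_s\ge0,\qquad v_x(s,z)^2=v_x(s,x)^2=1/s,\qquad v_{xx}(s,z)\le0\le v_{xx}(s,x).
\]
Since $G$ is increasing and positively homogeneous, \eqref{Fode} gives $v_s(s,z)\le-v(s,z)/(2s)$ and $v_s(s,x)\ge-v(s,x)/(2s)$. Thus $\Xi_s\le-\Xi/(2s)<0$, a contradiction. $\hfill\blacksquare$

For the rest of this subsection, fix a Borel set $D$ such that $D_1=D$ and $D_2=\mathbb R\setminus D$ both have positive Lebesgue measure.

\begin{lemma}\label{lem:u}
For $i=1,2$, there is a classical solution $u_i$ of \eqref{Gheat} on $(0,\infty)\times\mathbb R$ that satisfies \eqref{grad}, the bounds in (F2), and
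\begin{equation}\label{sandwich}
0<P_s\one_{D_i}\le u_i(s,\cdot)\le S_s\one_{D_i}.
\end{equation}
Moreover, wherever $u_i(s,x)=2\theta Q(\lambda)$ with $\lambda\ge0$,
\begin{equation}\label{slope}
|\partial_xu_i(s,x)|\le2\theta\varphi(\lambda)/\sqrt s .
\end{equation}
\end{lemma}

{\bf Proof}\ \ For $s>\eta>0$, let $u_i^\eta(s,\cdot)=S_{s-\eta}(P_\eta\one_{D_i})$. This is the supremum in \eqref{S}, for $\psi=\one_{D_i}$, over the controls equal to $1$ on $[s-\eta,s]$. So it satisfies \eqref{sandwich}. By (F2) and the Arzel\`a--Ascoli theorem, along a sequence $\eta\downarrow0$ these functions and the derivatives in (F2) converge locally uniformly. Let $u_i$ be the limit. It inherits \eqref{grad} from Lemma \ref{lem:grad}. Letting the two points in \eqref{grad} approach each other gives \eqref{slope}. $\hfill\blacksquare$

The first inequality says that, at every point, one of the two sets has upper probability at least $\theta>1/2$. A half-line gives equality at its endpoint.

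\begin{theorem}\label{thm:one}
For all $s>0$ and $x\in\mathbb R$, we have $\max\{u_1(s,x),u_2(s,x)\}\ge\theta$.
\end{theorem}

{\bf Proof}\ \ Define
\[
I=\sum_{i=1}^2\min\{u_i,\theta\}-\theta,\qquad J=r\theta-\sum_{i=1}^2(u_i-\theta)^+ .
\]
By \eqref{sandwich}, $u_1+u_2\ge1$, and so $I\ge0$. Also
\[
J(\eta,\cdot)\le1-\max_iu_i(\eta,\cdot)\le\min_iP_\eta\one_{D_i},
\]
and the right side tends to $0$ almost everywhere as $\eta\downarrow0$. By dominated convergence,
\begin{equation}\label{Jend}
\limsup_{t\uparrow s}P_{r^2t}[J(s-t,\cdot)](x)\le0 .
\end{equation}
This is the step that uses the fact that the detector is deterministic.

We now apply a smoothed form of Tanaka's formula at the level $\theta$. Choose concave $C^2$ functions $\omega_n$ with $\omega_n(u)=u$ for $u\le\theta-1/n$ and $\omega_n'(u)=0$ for $u\ge\theta$. Then $0\le\omega_n'\le1$ and $|\omega_n(u)-\min\{u,\theta\}|\le1/n$. Put
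\[
I_n=\sum_i\omega_n(u_i)-\theta,\qquad J_n=r\theta-\sum_i\big(u_i-\omega_n(u_i)\big),\qquad q_n=-\frac12\sum_i\omega_n''(u_i)(\partial_xu_i)^2\ge0 .
\]
Then $I_n\to I$ and $J_n\to J$ uniformly. By \eqref{super} with $\sigma=1$ and with $\sigma=r$,
\[
(\partial_s-\tfrac12\partial_{xx})I_n\ge q_n,\qquad(\partial_s-\tfrac{r^2}2\partial_{xx})J_n\le r^2q_n .
\]
For fixed $s$ and $0<t<s$, write
\[
K_n^\sigma(x;t)=\int_0^t\!\!\int_{\mathbb R}p_{\sigma^2\tau}(x-z)\,q_n(s-\tau,z)\,dz\,d\tau .
\]
It\^o's formula along $x+W$ and along $x+rW$, with the bounds in (F2), yields
\begin{align}
K_n^1(x;t)&\le I_n(s,x)-P_t[I_n(s-t,\cdot)](x),\label{In}\\
J_n(s,x)&\le P_{r^2t}[J_n(s-t,\cdot)](x)+r^2K_n^r(x;t).\label{Jn}
\end{align}
The kernels satisfy $rp_{r^2\tau}\le p_\tau$ pointwise, and so
\begin{equation}\label{Kcomp}
rK_n^r(x;t)\le K_n^1(x;t).
\end{equation}
Combine \eqref{In}--\eqref{Kcomp}, let $n\to\infty$, and then let $t\uparrow s$. By \eqref{Jend} and $I\ge0$, we obtain $J\le rI$. If $u_1$ and $u_2$ were both smaller than $\theta$ at some point, we would have $J=r\theta$ and $I<\theta$ there. This is impossible. $\hfill\blacksquare$

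The second inequality compares the two upper probabilities at different points.

\begin{theorem}\label{thm:two}
Suppose that $u_1(1,x)=2\theta Q(\zeta)$ with $\zeta>0$, that $u_1(1,y)<\theta$, and that $\rho:=|x-y|/\sqrt{1-r^2}\le\zeta$. Then
\begin{equation}\label{two}
u_2(1,y)\ge1-2r\theta Q\big(\sqrt{\zeta^2-\rho^2}\big).
\end{equation}
\end{theorem}

{\bf Proof}\ \ We keep the notation of the previous proof, with $s=1$. Theorem \ref{thm:one} gives $I=\min\{u_1,u_2,\theta\}>0$. It also gives $I(1,x)=2\theta Q(\zeta)$ and $J(1,y)=1-u_2(1,y)$. In Steps 1 and 2 we show that, for $0<T<1$,
\begin{equation}\label{profile}
\lim_{n\to\infty}K_n^1(x;T)\le K^*_\zeta(T):=\frac\theta\pi\int_0^T\frac{e^{-\zeta^2/(2t)}}{\sqrt{t(1-t)}}\,dt .
\end{equation}
The argument is a convex comparison of diffusions in the spirit of Hajek \cite{Hajek}.

\emph{Step 1: a semimartingale decomposition.} Let $U_t=I(1-t,x+W_t)\in(0,\theta]$ for $t\le T$. Evaluating all integrands at $(1-\tau,x+W_\tau)$, It\^o's formula gives
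\begin{align*}
I_n(1-t,x+W_t)=I_n(1,x)&+\int_0^t\sum_i\omega_n'(u_i)\partial_xu_i\,dW_\tau\\
&-\int_0^t\sum_i\omega_n'(u_i)(\partial_s-\tfrac12\partial_{xx})u_i\,d\tau-L^n_t,
\end{align*}
where $L_t^n=\int_0^tq_n\,d\tau$ and $E[L_t^n]=K_n^1(x;t)$. We have $\omega_n'(u)\to\one_{\{u<\theta\}}$ for every $u$. By bounded convergence and Doob's inequality, every term other than $L^n$ converges in $L^2$ for the supremum norm on $[0,T]$. Hence $L^n$ also converges, to a continuous nondecreasing process $L$, and
\[
U_t=U_0+\int_0^t\Sigma_\tau\,dW_\tau-H_t-L_t,\qquad\Sigma=\sum_i\one_{\{u_i<\theta\}}\partial_xu_i .
\]
Here $H$ is continuous and nondecreasing by \eqref{super}.

By Theorem \ref{thm:one}, at most one term of $\Sigma$ is nonzero. Writing $U_t=2\theta Q(\lambda_t)$, we get from \eqref{slope} that
\begin{equation}\label{vol}
\Sigma_t^2\le4\theta^2\varphi(\lambda_t)^2/(1-t).
\end{equation}
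If $q_n>0$, then one $u_i$ lies in $(\theta-1/n,\theta)$. The other is then at least $\theta$, so $I>\theta-1/n$. It follows that $L$ increases only on $\{t:U_t=\theta\}$.

\emph{Step 2: comparison with a half-line.} For $0\le t<T$ and $j=2\theta Q(\lambda)\in(0,2\theta)$, define
\[
g(t,j)=4\theta\int_\lambda^\infty\varphi(v)Q(\gamma v)\,dv,\qquad\gamma=\sqrt{\frac{1-T}{T-t}} .
\]
This function is smooth and nonnegative. Using $\int_\lambda^\infty v\varphi(v)\varphi(\gamma v)\,dv=\varphi(\lambda)\varphi(\gamma\lambda)/(1+\gamma^2)$, we find
\[
g_j=2Q(\gamma\lambda),\qquad g_{jj}=\frac{\gamma\varphi(\gamma\lambda)}{\theta\varphi(\lambda)},\qquad g_t=-\frac{2\theta\gamma\varphi(\lambda)\varphi(\gamma\lambda)}{1-t}.
\]
Thus $0\le g_j\le1$ for $j\le\theta$, and $g_j(t,\theta)=1$. By \eqref{vol}, $g_t+\frac12g_{jj}\Sigma_t^2\le0$ along $U$. It\^o's formula now gives, for $t<T$,
\[
0\le E[g(t,U_t)]\le g(0,U_0)-E[L_t].
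\]
Letting $t\uparrow T$, we obtain
\[
\lim_nK_n^1(x;T)=E[L_T]\le4\theta\int_\zeta^\infty\varphi(v)Q\Big(v\sqrt{\tfrac{1-T}{T}}\Big)dv .
\]
The right side tends to $0$ as $T\downarrow0$, and its derivative in $T$ is $\frac\theta\pi e^{-\zeta^2/(2T)}/\sqrt{T(1-T)}$. So it equals $K^*_\zeta(T)$, which proves \eqref{profile}. Letting $T\uparrow1$ in the same identity gives
\begin{equation}\label{craig}
K_\zeta^*(1)=2\theta Q(\zeta)\qquad\text{for every }\zeta\ge0,
\end{equation}
which is Craig's formula \cite{Craig}.

\emph{Step 3: moving from $x$ to $y$.} By convexity of the square, $(x-z)^2\le(y-z)^2/r^2+\rho^2$. Hence
\[
rp_{r^2t}(y-z)\le k(t)\,p_t(x-z),\qquad k(t)=e^{\rho^2/(2t)} .
\]
Take $0<t_0<t_1<1$. We use this bound on $[t_0,t_1]$, and \eqref{Kcomp} and \eqref{In} on $[0,t_0]$. This gives
\[
rK_n^r(y;t_1)\le I_n(1,y)-P_{t_0}[I_n(1-t_0,\cdot)](y)+\int_{t_0}^{t_1}k(t)\,d_tK_n^1(x;t).
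\]
Integration by parts bounds the last integral by
\[
k(t_1)K_n^1(x;t_1)+\int_{t_0}^{t_1}(-k'(t))K_n^1(x;t)\,dt .
\]
Here $-k'\ge0$, and the functions $K_n^1$ are uniformly bounded by \eqref{In}. By \eqref{profile}, Fubini's theorem and \eqref{craig}, the limit of this expression as $n\to\infty$ is at most
\[
\int_0^1k\,dK_\zeta^*=K^*_{\sqrt{\zeta^2-\rho^2}}(1)=2\theta Q\big(\sqrt{\zeta^2-\rho^2}\big).
\]
Inserting these bounds in \eqref{Jn} at the point $y$, we get
\[
J(1,y)\le P_{r^2t_1}[J(1-t_1,\cdot)](y)+r\big(I(1,y)-P_{t_0}[I(1-t_0,\cdot)](y)\big)+2r\theta Q\big(\sqrt{\zeta^2-\rho^2}\big).
\]
The middle term vanishes as $t_0\downarrow0$, because $I$ is bounded and continuous. Letting $t_1\uparrow1$ and using \eqref{Jend} proves \eqref{two}. $\hfill\blacksquare$

\subsection{The optimal deterministic detector}

We can now compare an arbitrary decision region with the threshold rules. Put $\zeta_*=d/(1-r^2)$.

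\begin{theorem}\label{thm:main}
Consider the ADUN channel with $0<\underline\sigma<\overline\sigma$ and $d>0$. Let $D$ be any Borel set, and let $e_A,e_B$ be the maximum conditional error probabilities of $\one_D$.
\begin{enumerate}
\item For all priors, $\Pe(\one_D)\ge\min_{c\in[-\infty,\infty]}R(c)$. Thus a threshold rule or a constant decision is optimal among all deterministic detectors.
\item If $c\in[d-\zeta_*,\zeta_*]$ and $e_B\le F(-c)$, then $e_A\ge F(c-d)$. Thus each threshold in this interval is Neyman--Pearson optimal among deterministic detectors.
\end{enumerate}
\end{theorem}

{\bf Proof}\ \ Let $\rho=d/\sqrt{1-r^2}$ and $e_*=F(-\zeta_*)$. For $e=2\theta Q(\zeta)$ with $\zeta\ge\zeta_*$, define
\[
\beta(e)=1-2r\theta Q\big(\sqrt{\zeta^2-\rho^2}\big),\qquad\text{so that}\qquad\beta'(e)=-\frac{r\zeta\exp(\rho^2/2)}{\sqrt{\zeta^2-\rho^2}} .
\]
As $e$ increases, $\zeta$ decreases and $\beta'(e)$ decreases. So $\beta$ is strictly decreasing and concave on $(0,e_*]$. Its end values are $\beta(0+)=1$ and $\beta(e_*)=F(\zeta_*-d)$. We claim that at least one of the following holds:
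\begin{enumerate}
\item[(a)] $e_B\ge F(-c')$ and $e_A\ge F(c'-d)$ for some $c'\in[-\infty,\infty]$;
\item[(b)] $e_B\ge e$ and $e_A\ge\beta(e)$ for some $e\in(0,e_*)$;
\item[(c)] $e_A\ge e$ and $e_B\ge\beta(e)$ for some $e\in(0,e_*)$.
\end{enumerate}

If $D$ or its complement is Lebesgue null, Gaussian noise gives $e_A=1$ or $e_B=1$, and (a) holds with $c'=\pm\infty$. Otherwise take $u_i=u_i(1,\cdot)$ from Lemma \ref{lem:u}. Then $e_B\ge u_1(0)$ and $e_A\ge u_2(d)$.

Case 1. Some $z\in[0,d]$ satisfies $u_1(z)\ge\theta$ and $u_2(z)\ge\theta$. By \eqref{grad}, $u_1(0)\ge F(-z)$ and $u_2(d)\ge F(z-d)$. This is (a).

Case 2. There is no such $z$. Then $[0,d]$ is covered by the open sets $\{u_1<\theta\}$ and $\{u_2<\theta\}$. They are disjoint by Theorem \ref{thm:one}, so one of them contains $[0,d]$. Reflecting about $d/2$ and exchanging the two symbols preserves (a) and exchanges (b) with (c). We may therefore assume that $u_1<\theta$, and hence $u_2\ge\theta$, on $[0,d]$. Write $u_1(0)=F(-\zeta)$ with $\zeta>0$.

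If $\zeta\le d$, then $u_2(d)\ge\theta\ge F(\zeta-d)$, and (a) holds with $c'=\zeta$.

If $d<\zeta\le\zeta_*$, put $l=\zeta-d$ and $z=d-l(1-r^2)/r^2$, which lies in $[0,d]$. Write $u_1(z)=2\theta Q(\zeta')$. By \eqref{grad}, $\zeta'\ge\zeta-z=l/r^2$. Therefore
\[
\zeta'^2-\frac{(d-z)^2}{1-r^2}\ge\frac{l^2}{r^4}-\frac{l^2(1-r^2)}{r^4}=\frac{l^2}{r^2}.
\]
Theorem \ref{thm:two} at the points $z$ and $d$ gives $u_2(d)\ge1-2r\theta Q(l/r)=F(\zeta-d)$. Again (a) holds with $c'=\zeta$.

If $\zeta>\zeta_*$, Theorem \ref{thm:two} at the points $0$ and $d$ gives (b) with $e=u_1(0)$. The claim is proved.

Part 1 is immediate under (a). Under (b), concavity of $\beta$ gives
\[
\pi_Be+\pi_A\beta(e)\ge\min\{R(\infty),R(\zeta_*)\}.
\]
Under (c), the same argument gives the lower bound $\min\{R(-\infty),R(d-\zeta_*)\}$.

For part 2, assume $e_B\le F(-c)$. Under (a) we have $c'\ge c$, and so $e_A\ge F(c-d)$. Under (b), $e_A>\beta(e_*)=F(\zeta_*-d)\ge F(c-d)$. Alternative (c) cannot occur, since it would give $e_B>F(\zeta_*-d)\ge F(-c)$. $\hfill\blacksquare$

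It remains to minimize $R$. By symmetry it suffices to treat $\pi_B\ge\pi_A$.

\begin{corollary}\label{cor:priors}
Under the assumptions of Theorem \ref{thm:main}, let $\ell=\ln(\pi_B/\pi_A)\ge0$. If $\ell\ge d^2/(2(1-r^2))$, always choosing $x_B$ is an optimal deterministic detector. Otherwise $\min_D\Pe(\one_D)=\min\{\pi_A,R(c^*)\}$, where
\[
c^*=\begin{cases}\dfrac d2+\dfrac\ell d,&\ell\le d^2/2,\\[2mm]\dfrac{d-r\sqrt{d^2-2(1-r^2)\ell}}{1-r^2},&\ell>d^2/2,\end{cases}
\]
and no finite threshold other than $c^*$ can be optimal.
\end{corollary}

{\bf Proof}\ \ The derivative $R'(c)$ has the sign of $\Lambda(c)-\ell$, where $\Lambda(c)=\ln\big(F'(c-d)/F'(-c)\big)$. We have $\Lambda(d-c)=-\Lambda(c)$ and
\[
\Lambda(c)=cd-\frac{d^2}2\quad(0\le c\le d),\qquad\Lambda(c)=\frac{c^2}2-\frac{(c-d)^2}{2r^2}\quad(c\ge d).
\]
So $\Lambda$ is strictly increasing on $[d-\zeta_*,\zeta_*]$ and strictly decreasing on each side of this interval, with $\Lambda(\zeta_*)=d^2/(2(1-r^2))$. Hence $R$ has a finite local minimum exactly when $\ell<\Lambda(\zeta_*)$. That minimum is the unique solution of $\Lambda(c)=\ell$ in the interval, namely $c^*$. Finally, $R(\infty)=\pi_A\le\pi_B=R(-\infty)$. $\hfill\blacksquare$

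\begin{corollary}\label{cor:wall}
Under the assumptions of Theorem \ref{thm:main}, let the priors be equal. Then
\begin{equation}\label{wall}
\min_{D\text{ Borel}}\Pe(\one_D)=\min\left\{\frac12,\ \frac{2\overline\sigma}{\overline\sigma+\underline\sigma}Q\Big(\frac{x_A+\underline\mu-x_B-\overline\mu}{2\overline\sigma}\Big)\right\}.
\end{equation}
The rule that chooses $x_A$ exactly when $Y>(x_A+x_B+\overline\mu+\underline\mu)/2$ attains this minimum if and only if $d\ge d_0$. If $0<d<d_0$, every finite threshold has $\Pe>1/2$.
\end{corollary}

{\bf Proof}\ \ Apply Corollary \ref{cor:priors} with $\ell=0$. Then $c^*=d/2$ and $R(c^*)=2\theta Q(d/2)$. By \eqref{param}, $2\theta Q(d_0/2)=1/2$. $\hfill\blacksquare$

Deterministic detection is therefore no better than guessing when $\underline{\mathrm{SNR}}\le d_0^2/8$. We call $d_0^2/8$ the \emph{SNR wall}. The term comes from Tandra and Sahai \cite{TS}, who use it for a limit that persists for every sample size. Here it refers to one observation.

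\begin{remark}
For $0<d<d_0$ and equal priors, the infimum of $R$ over finite thresholds is $1/2$ and is not attained. The condition $d>0$ in \cite[Theorem 4]{LYM} is thus not sufficient for an optimal threshold to exist, and $d\ge d_0$ is needed. The error formulas given there for the midpoint rule are unaffected.
\end{remark}

\begin{remark}
As $r\uparrow1$, we have $d_0\to0$ and $\zeta_*\to\infty$. The statements above then become the classical Bayes and Neyman--Pearson results for Gaussian noise.
\end{remark}

\section{From deterministic to randomized detectors}\label{sec5}

In this section the priors are equal. We write $a=d/2$ and $a_0=d_0/2$, and regard detectors as functions of the centered output $y=\widetilde Y-a$. Its mean is at most $-a$ under $x_B$ and at least $a$ under $x_A$. For a nondecreasing detector with $\psi(-y)=1-\psi(y)$, symmetry gives
\begin{equation}\label{sym}
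\Pe(\psi)=S_1\psi(-a).
\end{equation}

The next theorem shows that a random threshold does at least as well as the midpoint rule would do if the wall $d_0^2/8$ were added to the lower SNR. Noise added at the receiver is known to help in other detection problems \cite{CVKM,BGP}. Here it improves on every deterministic detector.

\begin{theorem}\label{thm:rand}
Let $0<\underline\sigma<\overline\sigma$, $d>0$ and $\pi_A=\pi_B$. With $b=d_0/d$, define
\[
\psi^*(y)=\tfrac12\big[F(y/b-a_0)+1-F(-y/b-a_0)\big].
\]
Then
\begin{equation}\label{rand}
\Pe(\psi^*)\le2\theta Q\Big(\tfrac12\sqrt{d^2+d_0^2}\Big)<\min_{D\text{ Borel}}\Pe(\one_D).
\end{equation}
\end{theorem}

{\bf Proof}\ \ The function $\psi^*$ is a continuous distribution function, so it describes a rule with a random threshold. It satisfies $\psi^*(-y)=1-\psi^*(y)$. Corollary \ref{cor:wall}, applied with $d=d_0$ to the threshold $a_0-\xi$, gives
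\[
F(\xi-a_0)+F(-\xi-a_0)\ge1\qquad\text{for all }\xi.
\]
Hence $\psi^*(y)\le F((y-a_0b)/b)$. The solution of \eqref{Gheat} with this last function as initial value is $F((y-a_0b)/\sqrt{s+b^2})$. By \eqref{sym} and $b=a_0/a$,
\[
\Pe(\psi^*)\le F\Big(-\frac{a+a_0b}{\sqrt{1+b^2}}\Big)=2\theta Q\Big(\sqrt{a^2+a_0^2}\Big).
\]
This is smaller than both $2\theta Q(a)$ and $2\theta Q(a_0)=1/2$. $\hfill\blacksquare$

Gaussian noise with variance $\overline\sigma^2$ shows that every detector has $\Pe\ge Q(d/2)$. So randomization reduces the optimal error probability by a factor of at most $2\theta<2$. For small $d$, this Gaussian bound would permit an advantage over guessing of order $d$. The true order is smaller.

\begin{theorem}\label{thm:low}
Fix $r\in(0,1)$ and let $\pi_A=\pi_B$. As $d\downarrow0$, uniformly in $\Delta\ge0$,
\[
\frac12-\inf_\psi\Pe(\psi)=(1+o(1))\,\frac{d}{4\sqrt{2\ln(1/d)}},
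\]
where the infimum is over all detectors.
\end{theorem}

{\bf Proof}\ \ We show that the left side is asymptotic to $a/(2\sqrt{2\ln(1/a)})$. None of the bounds below depends on $\Delta$.

\emph{Achievability.} Put $b=a+\sqrt{2\ln(1/a)}$ and $\psi(y)=\frac12+\frac1{2b}\max\{-b,\min\{y,b\}\}$. This detector is bounded above by the convex function $\frac12+\frac1{2b}(y+(-b-y)^+)$. By \eqref{sym} and (F1),
\[
\Pe(\psi)\le\frac12+\frac{-a+E[(W_1-(b-a))^+]}{2b}.
\]
For $t>0$ we have $E[(W_1-t)^+]\le\varphi(t)/t^2$. Since $\varphi(b-a)=a/\sqrt{2\pi}$, the expectation is $o(a)$, as required.

\emph{Converse.} Fix $\tau\in(0,1)$, and put $\kappa=(1-r^2)\tau/2$ and $p=p_{1-\tau}$. For a detector $\psi$, let $h^+(y)$, $h^-(y)$ and $f(y)$ be the maximum, the minimum and the average of $P_t\psi(y)$ over $t\in[r^2\tau,\tau]$. The heat equation gives $\kappa f''=P_\tau\psi-P_{r^2\tau}\psi$. Therefore
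\[
0\le h^-\le f\le h^+\le1,\qquad\kappa|f''|\le h^+-h^- .
\]
Consider controls equal to $1$ up to time $1-\tau$ and constant afterwards, with the constant chosen as a Borel function of the position at time $1-\tau$. Choosing the smallest maximizer, or the smallest minimizer, shows that
\[
e_B\ge\int h^+(y)p(y+a)\,dy,\qquad1-e_A\le\int h^-(y)p(y-a)\,dy .
\]
Let $\Pi(y)=\int_{-a}^ap(y-x)\,dx$, an even function with integral $2a$. Subtracting the two bounds and integrating by parts, we get
\begin{equation}\label{conv1}
1-2\Pe(\psi)\le\int f'\,\Pi\,dy-\kappa\int|f''(y)|\,p(|y|+a)\,dy .
\end{equation}

Now put $b=(1-\tau)\sqrt{2\ln(1/a)}$ and $\Gamma(y)=\int_{|y|}^\infty\Pi$. Since $0\le f\le1$, the mean value theorem gives $f'(0)\le\frac1{2b}+\int_{-b}^b|f''|$. By Fubini's theorem, $\int f'\Pi\le2af'(0)+\int|f''|\Gamma$. So \eqref{conv1} yields
\begin{equation}\label{conv2}
1-2\Pe(\psi)\le\frac ab+\int|f''(y)|\Big[2a\one_{\{|y|\le b\}}+\Gamma(y)-\kappa p(|y|+a)\Big]dy .
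\end{equation}
We have $\Gamma\le a$ everywhere, and $\Gamma(y)\le2a\exp\big(-\frac{(|y|-a)^2}{2(1-\tau)}\big)$ for $|y|\ge a$. For small $a$, we split the integral into three ranges.
\begin{itemize}
\item For $|y|\le b$, the bracket is negative, because $p(b+a)\sim p(0)\,a^{1-\tau}$.
\item For $b<|y|\le1/a$, it is negative, because $\Gamma(y)/p(|y|+a)\le2\sqrt{2\pi}\,a\exp(2/(1-\tau))$.
\item The range $|y|>1/a$ contributes at most $o(a^2)$, because $|f''|\le1/\kappa$.
\end{itemize}
Thus $\frac12-\Pe(\psi)\le a/(2b)+o(a^2)$, uniformly in $\psi$. Since $\tau$ can be taken arbitrarily small, the converse follows. $\hfill\blacksquare$

\section{Numerical results}\label{sec6}

We evaluate the closed-form expressions for equal priors and $\underline\sigma/\overline\sigma=1/2$. In this case $d_0\approx0.637$, and the wall lies at $\underline{\mathrm{SNR}}\approx-12.9$ dB. It rises to about $-6.4$ dB as $\underline\sigma/\overline\sigma\to0$.

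\begin{table}[h]
\centering
\caption{Maximum error probabilities and bounds for $\underline\sigma/\overline\sigma=1/2$}\label{tab}
\begin{tabular}{c|cccc}
\hline
$d$&Midpoint rule&Deterministic optimum \eqref{wall}&Upper bound \eqref{rand} for $\psi^*$&Lower bound $Q(d/2)$\\
\hline
0.4&0.561&0.500&0.471&0.421\\
1&0.411&0.411&0.369&0.309\\
2&0.212&0.212&0.196&0.159\\
4&0.0303&0.0303&0.0286&0.0228\\
\hline
\end{tabular}
\end{table}

The first row of Table \ref{tab} lies below the wall. There the midpoint rule is worse than guessing, while the random threshold is better. In the other rows the midpoint rule is the best deterministic detector, and randomization still improves on it.

\section{Conclusion}\label{sec7}

We have solved the problem of minimizing the maximum error probability over all deterministic detectors, for one output of the binary input ADUN channel with $0<\underline\sigma<\overline\sigma$ and arbitrary priors. A threshold rule or a constant decision is always optimal in this class. For equal priors, variance uncertainty creates an SNR wall for deterministic detectors, and a random threshold is strictly better than all of them at every positive lower SNR. For randomized detectors we obtained bounds at every positive lower SNR and the exact first-order behavior as it tends to zero. The exact randomized optimum at a fixed SNR is not determined here.

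\end{document}
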